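# Width selection in long-time control of neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esteve-Yagüe and Geshkovski proved that a neural ODE trained with a running empirical risk and an $\ell^1$ penalty selects its own depth: optimal controls vanish after a stopping time. We ask whether the same functional also selects the width, when the state is padded with arbitrarily many auxiliary neurons. For ReLU and leaky ReLU dynamics, it does. With the least squares loss and $n$ inputs of separation $\delta$, every global minimizer activates a number of neurons at most polynomial in $n/\delta$, uniformly in the ambient dimension and in the time horizon. Beyond this width, neither the optimal value nor the minimizers change. Polynomial growth cannot be avoided, even for scalar labels and inputs in $\mathbb R^5$, although a single auxiliary neuron suffices to interpolate. The upper bound requires no smallness of the data and no non-degeneracy of the minimizer.

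**Keywords.** Neural ODEs; Optimal control; Sparsity; Width; Lasso.

**AMS Subject Classification.** 49J15; 49J52; 68T07; 93B05.

## 1. Introduction

### 1.1. Motivation

The Lasso [15] relieves its user of a design decision: one offers it many features, and it retains a few. A deep network comes with two such decisions, its depth and its width. For neural ODEs, Esteve-Yagüe and Geshkovski [7] showed that an $\ell^1$ penalty takes care of the first. We show that their functional, unmodified, also takes care of the second.

### 1.2. Supervised learning with auxiliary neurons

Consider a dataset $\{x^{(i)},y^{(i)}\}_{i\in[n]}$ with $x^{(i)}\in\mathbb R^d$, where $[n]:=\{1,\dots,n\}$. As is customary [6], we choose a width $D\geqslant d$, pad the inputs with zeros, and solve

$$
\dot{\mathbf x}_i(t)=w(t)\sigma(\mathbf x_i(t))+b(t),\qquad \mathbf x_i(0)=(x^{(i)},0)\in\mathbb R^D. \tag{1.1}
$$

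The control is $u=(w,b)$, with values in $\mathbb R^{D\times D}\times\mathbb R^D$, and $\sigma$ acts componentwise. We call the first $d$ coordinates *visible* and the others *auxiliary neurons*. Let $\pi$ be the projection onto the visible coordinates. Given an affine map $P:\mathbb R^d\to\mathbb R^m$, the empirical risk is

$$
\mathscr E(\mathbf x):=\frac1n\sum_{i=1}^n\mathrm{loss}\big(P\pi\mathbf x_i,y^{(i)}\big).
$$

The problem studied in [7] is to minimize

$$
\mathscr J_T(u):=\int_0^T\mathscr E(\mathbf x(t))\,\mathrm dt+\int_0^T\|u(t)\|_1\,\mathrm dt
\quad\text{subject to }\|u(t)\|_1\leqslant M\text{ a.e.}, \tag{1.2}
$$

where $\|\cdot\|_1$ is the sum of the absolute values of all entries.

### 1.3. The role of $D$

The minimum in (1.2) is non-increasing in $D$. This suggests the following question.

> *Do optimal controls keep recruiting neurons as $D$ and $T$ grow, or do they stop at a width determined by the data?*

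The argument of [7] cannot decide this. It works for any norm on the controls, and with the Euclidean norm a minimizer may use every available neuron (Remark 2).

Counting constraints, as one does for the Lasso, does not decide it either. A neuron of (1.1) is present at all times and can interact with every other neuron at each instant. Moreover, the final risk carries a weight of order $T$ in (1.2). For large $T$, a neuron with a minute effect may therefore be worth keeping.

### 1.4. Our contributions

- We bound the number of active neurons of *every* minimizer in terms of the data and the stopping time. Neither $D$ nor $T$ appears in the bound, and the loss is arbitrary (Theorem 2.1).
- For least squares, we deduce a bound that is polynomial in the number of inputs and in their inverse separation, uniformly in $D$, $T$ and $M\geqslant1$. For the cross-entropy, we lose a power of $\log T$ (Corollary 2.1).
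- We construct datasets of $n$ points in $\mathbb R^5$, with scalar labels, on which every minimizer activates at least a constant times $n^{1/9}$ neurons (Theorem 2.2). The selected width is thus polynomial in the worst case. We do not determine the optimal exponent.

### 1.5. Outline

**Section 2** contains the statements and a comparison with the literature. The proofs are in **Section 3**, and **Section 4** lists open problems.

## 2. Main results

### 2.1. Setup

We fix $R\geqslant1$ such that $\|x^{(i)}\|_\infty\leqslant R$ for all $i$.

**Assumption 1** (Activation and loss). We have $\sigma(s)=\max\{s,as\}$ for some $a\in[0,1)$. For each label $y$, the function $\mathrm{loss}(\cdot,y)$ is locally Lipschitz and has infimum $0$.

**Assumption 2** (Separation). There exist $\delta\in(0,1]$ and $\theta\in\mathbb R^d$, with $\|\theta\|_1\leqslant1$, such that the numbers $s_i:=\theta\cdot\sigma(x^{(i)})$ satisfy $|s_i-s_{i'}|\geqslant\delta$ for $i\neq i'$.

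Assumption 2 just says that the vectors $\sigma(x^{(i)})$ are distinct. Indeed, suppose that their mutual $\ell^\infty$ distances are at least $\delta_0\in(0,1]$, and set

$$
\delta=\frac{\delta_0}{dn^2}. \tag{2.1}
$$

A uniformly random $\theta\in[-1/d,1/d]^d$ fails for a given pair with probability at most $n^{-2}$, so some $\theta$ works for all pairs. The assumption therefore covers all distinct inputs if $a>0$, and all distinct inputs with nonnegative entries if $a=0$.

Since (1.1) is linear in $u$, minimizers of (1.2) exist by weak-$*$ compactness. We use the following part of [7, Theorem 2.1]. For any minimizer $u_T$, with trajectory $\mathbf x$, there is a time $T^*\in[0,T]$ such that

$$
\|u_T(t)\|_1=M1_{[0,T^*]}(t)\ \text{ a.e.},\qquad \mathscr E(\mathbf x(T^*))\leqslant\mathscr E(\mathbf x(t))\ \text{ for all }t\in[0,T]. \tag{2.2}
$$

We allow $T^*=0$, which corresponds to the zero control.

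**Definition 2.1** (Active neurons). The *mass* of an auxiliary neuron $j>d$, for a control $u$, is

$$
\alpha_j:=\int|u(t)|_j\,\mathrm dt,\qquad\text{where}\quad |u|_j:=|b_j|+\sum_{l=1}^D\big(|w_{jl}|+|w_{lj}|\big).
$$

The neuron is *active* if $\alpha_j>0$. We write $\mathscr W(u)$ for the number of active auxiliary neurons.

### 2.2. Main result

Given a minimizer, set $L:=MT^*$ and $X:=Re^L$. Let $\Lambda$ be a common Lipschitz constant, for the $\ell^1$ norm, of the maps $x\mapsto\mathrm{loss}(Px,y^{(i)})$ on the balls $\{\|x-x^{(i)}\|_1\leqslant2X\}$. Finally, set

$$
A:=\frac{4nR}{(1-a)\delta},\qquad H:=1+\frac{4X\Lambda}{M},\qquad B:=n\big(d+AH^2X^4\big).
$$

**Theorem 2.1.** *Suppose that Assumptions 1 and 2 hold. There is an absolute constant $C$ such that, for all $D\geqslant d$, $T>0$ and $M>0$, every minimizer $u_T$ of (1.2) satisfies*

$$
\mathscr W(u_T)\leqslant C\,(B\log B)^3.
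$$

*Sketch of the proof.* A neuron of mass $\alpha$ must first be written to and then read from, so its effect on the other coordinates is of order $\alpha^2$. Deleting it saves an amount of order $\alpha$, but moves the endpoint. We use the freed neuron to restore the visible endpoint *exactly*, which removes $T$ from the comparison. Repairing an error $\eta$ costs about $\sqrt\eta$, so for a single neuron the saving and the repair are of the same order.

We break this tie in two ways. If $k$ neurons have comparable masses, deleting all of them saves $k\alpha$, while the repair costs $\sqrt k\,\alpha$. Hence each dyadic range of masses contains few neurons. If many ranges are occupied, a determinant argument finds a neuron whose effect is nearly a combination of the effects of much heavier neurons. These can take over its role cheaply, leaving little to repair. Hence few ranges are occupied.

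### 2.3. The selected width

Estimating the stopping time gives bounds in terms of the data alone. Recall that the least squares loss is $\|z-y\|_2^2$, and that the cross-entropy is $\log\sum_{l\in[m]}e^{z_l-z_y}$ for $y\in[m]$.

**Corollary 2.1** (Width selection). *Suppose in addition that $P$ is surjective. There exists $\mathfrak C>0$, depending only on $d$, $P$, $R$ and $a$, such that the following holds for all $D\geqslant d$, $T>0$, $M\geqslant1$ and every minimizer $u_T$.*

1. *For the least squares loss with $\|y^{(i)}\|_\infty\leqslant R$,*
$$
\mathscr W(u_T)\leqslant\left(\frac{2n}{\delta}\right)^{\mathfrak C}.
$$
2. *For the cross-entropy loss,*
$$
\mathscr W(u_T)\leqslant\left(\frac{2n\log(3+T)}{\delta}\right)^{\mathfrak C}.
$$

In the first case, put $D_0:=d+\lfloor(2n/\delta)^{\mathfrak C}\rfloor$. For $D\geqslant D_0$, the minimizers in width $D$ are exactly those in width $D_0$, padded with zeros, up to a permutation of the auxiliary neurons. Thus one finite width is exactly optimal for all horizons at once. Beyond it, the optimal values, stopping times and predictors do not depend on $D$.

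The polynomial dependence on the data is necessary.

**Theorem 2.2.** *Let $\sigma$ be as in Assumption 1, let $d=5$ and $Px=x_5$, and consider the least squares loss. There is an absolute constant $C$ with the following property. For every power of two $K\geqslant2$, there exist $T_0>0$ and a dataset in $[0,8]^5\times[0,2]$, satisfying Assumption 2 with*

$$
n\leqslant CK^9,\qquad\delta\geqslant K^{-C},
$$

*such that for all $D\geqslant5+K$, $T\geqslant T_0$ and $M\geqslant1$, every minimizer of (1.2) satisfies $\mathscr W(u_T)\geqslant K/2$.*

One auxiliary neuron is enough to interpolate these data (Lemma 3.2). It is optimality that forces the use of the others.

### 2.4. Discussion

**Remark 1** (Fixed horizon). If the bound may depend on $T$, there is a short argument. It is valid for every $1$-Lipschitz $\sigma$ with $\sigma(0)=0$, such as $\tanh$, because Lemma 3.1(1) and (3.3) below use only these properties.

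Deleting an active neuron $j$ preserves admissibility and lowers the penalty by at least $\alpha_j/2$. By (3.3), it raises the integrated risk by at most $T\Lambda X^3\alpha_j^2$. Hence $2T\Lambda X^3\alpha_j\geqslant1$. Since $\sum_j\alpha_j\leqslant2L\leqslant2X$, we get $\mathscr W(u_T)\leqslant4T\Lambda X^4$.

Theorem 2.1 cannot be obtained from such a lower bound on the masses. In the examples of Theorem 2.2, all masses can be made arbitrarily small while $B$ stays bounded.

**Remark 2** (The choice of norm). Replace $\|u\|_1$ by the Euclidean norm of the entries throughout (1.2). An auxiliary neuron $j$ can then be split into two copies. Divide its bias and its off-diagonal weights by $\sqrt2$, and replace $w_{jj}$ by the $2\times2$ block with all entries $w_{jj}/2$. By the homogeneity of $\sigma$, this preserves the visible trajectory. It also preserves the norm of $u(t)$. So whenever some minimizer activates one auxiliary neuron, another minimizer activates all $D-d$ of them.

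### 2.5. Related work

The influence of the width on the constants of [7] is mentioned there as an open problem. We are not aware of earlier work on the width that the minimizers themselves use. Temporal sparsity has been extended to semiautonomous neural ODEs in [10], and depth selection through turnpike properties is developed for ResNets in [13]. The works [2, 3] construct interpolating neural ODEs with bounds on the number of neurons, and do not describe optimal controls.

The closest results concern feedforward networks of fixed depth. Jacot, Golikov, Hongler and Gabriel [9] proved that, with weight decay, the optimal value reaches a plateau by width $n(n+1)$, and that this order is sharp. See also the representer theorem in [11]. These results produce *some* narrow minimizer. They rely on each neuron acting in one layer only, so that Carathéodory-type arguments apply.

Sparsity of *all* minimizers is known for parallel architectures [14, Theorem C.3] and for shallow networks with concave penalties [12]. The latter paper also notes that penalizing inner and outer weights linearly amounts to an $\ell^{1/2}$ penalty. Remark 1 combines this observation with the familiar lower bound on the nonzero entries of $\ell^p$-penalized minimizers, $p<1$ [5]. Theorem 2.1 goes further in that it treats a continuum of layers and is uniform as the weight of the risk tends to infinity.

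We borrow three tools. Lemma 3.4 is a form of the elliptical potential lemma [1]. Evaluating a shallow network one neuron at a time, as in Lemma 3.2, is standard for narrow networks [8]. Computing at a small scale and amplifying afterwards, as in Section 3.3, appears for ResNets in [4].

## 3. Proofs

### 3.1. Preliminary results

The aim of this subsection is Proposition 3.1, a necessary condition for optimality in which $T$ does not appear.

We build competitors on arbitrary time intervals, ignoring the constraint in (1.2). The *length* of an integrable control $v$ on $[0,t_v]$ is $\ell(v):=\int_0^{t_v}\|v\|_1\,\mathrm dt$. The second part of the next lemma is a version of the time rescaling used in [7].

**Lemma 3.1.** *Let $\mathbf y$ solve (1.1) with control $v$.*

1. *For all $i$ and $t$, we have $\|\mathbf y_i(t)-\mathbf y_i(0)\|_1\leqslant R(e^{\ell(v)}-1)$ and $\|\mathbf y_i(t)\|_\infty\leqslant Re^{\ell(v)}$.*
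2. *If $\ell(v)\leqslant MT$, some admissible control for (1.2) has cost*
$$
\mathscr K(v):=T\mathscr E(\mathbf y(t_v))+\int_0^{t_v}\left(1+\frac{\mathscr E(\mathbf y(t))-\mathscr E(\mathbf y(t_v))}{M}\right)\|v(t)\|_1\,\mathrm dt.
$$

*Proof.* The function $g:=R+\|\mathbf y_i-\mathbf y_i(0)\|_1$ dominates both $1$ and $\|\mathbf y_i\|_\infty$. Hence $\dot g\leqslant\|v\|_1g$, which gives (1).

For (2), reparametrize the curve $t\mapsto\int_0^tv$ at constant $\ell^1$ speed $M$. Its derivative is a control on $[0,\ell(v)/M]$, which we extend by zero. As (1.1) is linear in the control, the new trajectory is the corresponding reparametrization of $\mathbf y$. A change of variables gives the cost. $\square$

Until the end of Section 3.2, we fix a minimizer $u=u_T=(w,b)$, restricted to $[0,T^*]$, with trajectory $\mathbf x$ and masses $\alpha_j$. By (2.2), $\ell(u)=L$ and $\mathscr K(u)=\min\mathscr J_T$. Each entry of $u$ is counted at most twice in $\sum_j|u|_j$, so $\sum_j\alpha_j\leqslant2L\leqslant2X$.

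Let $c\in[-1,1]^D$ vanish on the visible coordinates. Multiply column $j$ of $w$ by $1+c_j$, for each $j$, and call the result $w^c$. Let $\mathbf x^c$ be the trajectory of $(w^c,b)$, and set

$$
\rho(c):=\max_{i,t}\|\mathbf x_i^c(t)-\mathbf x_i(t)\|_1,\qquad
\eta(c):=\max_i\|\pi\mathbf x_i^c(T^*)-\pi\mathbf x_i(T^*)\|_1.
$$

**Proposition 3.1.** *If $c_j=-1$ for all $j$ in a nonempty set $S$ of auxiliary neurons, then*

$$
\frac12\sum_{j\in S}\alpha_j\leqslant H\bigg(\sum_{j>d,\ j\notin S}|c_j|\alpha_j+\rho(c)+8\sqrt{A\eta(c)}\bigg). \tag{3.1}
$$

The proof rests on the following lemma.

**Lemma 3.2** (Repair). *Let $j$ be an inactive auxiliary neuron of a control $v$. Let $e_1,\dots,e_n\in\mathbb R^D$ have vanishing $j$-th coordinate and satisfy $\|e_i\|_1\leqslant\eta$. One can add an arc before $v$ and an arc after $v$, of total length at most $8\sqrt{A\eta}$, so that the coordinates other than $j$ behave as follows.*

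- *They are constant on the first arc, and then follow the trajectory of $v$.*
- *On the last arc, the $i$-th state is displaced by exactly $e_i$, and stays within $\ell^1$ distance $3A\eta$ of its position at the start of this arc. Coordinates in which all the $e_i$ vanish do not move.*

*Proof of Proposition 3.1.* Write $\rho=\rho(c)$ and $\eta=\eta(c)$. Suppose that the left-hand side of (3.1) exceeds the right-hand side by $\Gamma>0$. In particular, $\rho<L$ and $8\sqrt{A\eta}<L$.

Let $v$ be obtained from $(w^c,b)$ by erasing the rows and biases indexed by $S$. The columns indexed by $S$ already vanish, so the coordinates outside $S$ still follow $\mathbf x^c$. We have $\ell(v)\leqslant2L$ and

$$
\|v\|_1-\|u\|_1\leqslant-\frac12\sum_{j\in S}|u|_j+\sum_{j>d,\ j\notin S}|c_j|\,|u|_j\quad\text{a.e.} \tag{3.2}
$$

The neurons in $S$ are inactive for $v$. Apply Lemma 3.2 to one of them, with $e_i=(\pi\mathbf x_i(T^*)-\pi\mathbf x_i^c(T^*),0)$. This gives a control $\overline v$ with the same visible endpoint as $u$. By (3.2), and since $H\geqslant1$,

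$$
\ell(\overline v)\leqslant L-\Gamma\leqslant MT.
$$

Along $\overline v$, the $i$-th visible state stays within $\ell^1$ distance

$$
R(e^L-1)+\rho+3A\eta\leqslant R(e^L-1)+L+\tfrac3{64}L^2\leqslant2X
$$

of $x^{(i)}$, so the Lipschitz constant $\Lambda$ applies.

We now compare $\mathscr K(\overline v)$ with $\mathscr K(u)$. The terms containing $T$ are equal. Denote by $\overline\lambda$ and $\lambda$ the factors in parentheses in the two integrals. Both are at most $H$, and $\lambda\geqslant1$ by (2.2). The two added arcs therefore contribute at most $8H\sqrt{A\eta}$. On the remaining interval, identified with $[0,T^*]$, we have $|\overline\lambda-\lambda|\leqslant\Lambda\rho/M$. Hence

$$
\mathscr K(\overline v)-\mathscr K(u)\leqslant\int_0^{T^*}\lambda\big(\|v\|_1-\|u\|_1\big)\,\mathrm dt+\frac{2L\Lambda}{M}\rho+8H\sqrt{A\eta}\leqslant-\Gamma.
$$

The last step uses (3.2), $1\leqslant\lambda\leqslant H$ and $2L\Lambda/M\leqslant H$. By Lemma 3.1(2), this contradicts the optimality of $u$. $\square$

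*Proof of Lemma 3.2.* We may assume $\eta>0$. For $s\in\mathbb R$ and $r\geqslant0$,

$$
\sigma(s+r)-2\sigma(s)+\sigma(s-r)=(1-a)(r-|s|)_+. \tag{$*$}
$$

By Assumption 2, the function $\phi(s):=\sum_i(1-|s-s_i|/\delta)_+\,e_i$ satisfies $\phi(s_i)=e_i$. By $(*)$, it can be written as

$$
\phi(s)=\sum_{l=1}^{3n}\sigma(s-\beta_l)\,g_l,\qquad-2R\leqslant\beta_1\leqslant\dots\leqslant\beta_{3n}\leqslant2R,\qquad\sum_l\|g_l\|_1\leqslant\frac{A\eta}{R},
$$

where each $g_l$ is a multiple of one of the $e_i$.

Let $\epsilon:=\sqrt{A\eta}/R$. On the first arc, set row $j$ of the weight matrix equal to $(\epsilon\theta,0)$ for a unit time, with all other entries zero. Neuron $j$ then holds the value $\epsilon s_i$. While $v$ acts, it keeps this value and influences no other coordinate.

On the last arc, perform two operations for each $l=1,\dots,3n$ in turn. First use $b_j$ to bring neuron $j$ to $\epsilon(s_i-\beta_l)$. Then set column $j$ equal to $g_l/\epsilon$ for a unit time, which adds $\sigma(s_i-\beta_l)g_l$ to the $i$-th state.

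The total displacement is $\phi(s_i)=e_i$. Since $|s_i-\beta_l|\leqslant3R$, each partial displacement has norm at most $3A\eta$. The added length is at most

$$
\epsilon+6R\epsilon+\frac{A\eta}{R\epsilon}\leqslant8\sqrt{A\eta}.\qquad\square
$$

To use Proposition 3.1, we need to estimate $\rho(c)$ and $\eta(c)$. Write $w_{\cdot j}$ for column $j$ of $w$, and set

$$
\omega_j(t):=\|w_{\cdot j}(t)\|_1,\qquad G_i^j(t):=\int_0^t\sigma(\mathbf x_{i,j})\,w_{\cdot j}\,\mathrm ds,\qquad G_i:=\sum_{j>d}c_jG_i^j.
$$

**Lemma 3.3.** *For $j>d$, we have $\int_0^{T^*}\|\dot G_i^j\|_1\,\mathrm dt\leqslant X\alpha_j^2$. Moreover,*

$$
\eta(c)\leqslant\rho(c)\leqslant X^3\sum_{j>d}|c_j|\alpha_j^2, \tag{3.3}
$$

$$
\eta(c)\leqslant\max_i\bigg(\|\pi G_i(T^*)\|_1+2X^2\sum_{l=1}^D\int_0^{T^*}\omega_l\,|G_{i,l}|\,\mathrm dt\bigg). \tag{3.4}
$$

*Proof.* Auxiliary neurons start from zero, so Lemma 3.1(1) gives $|\mathbf x_{i,j}|\leqslant X\alpha_j$. As $\int\omega_j\leqslant\alpha_j$, the first claim follows.

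The difference $z:=\mathbf x_i^c-\mathbf x_i$ satisfies

$$
\|\dot z-\dot G_i\|_1=\big\|w^c\big(\sigma(\mathbf x_i^c)-\sigma(\mathbf x_i)\big)\big\|_1\leqslant2\sum_l\omega_l|z_l|.
$$

The right-hand side is at most $2\|u\|_1\|z\|_1$. Grönwall's inequality and $e^{2L}\leqslant X^2$ then give (3.3). The right-hand side is also at most

$$
2\|u\|_1\|z-G_i\|_1+2\sum_l\omega_l|G_{i,l}|,
$$

and Grönwall's inequality for $z-G_i$ gives (3.4). $\square$

**Lemma 3.4.** *Let $V_1,\dots,V_K\in[-X,X]^N$ and $h>0$, and suppose that $2^K>(1+KNX^2/h^2)^N$. Then there exist $k\in[K]$ and real numbers $\gamma_p$, $p<k$, such that*

$$
\sum_{p<k}\gamma_p^2\leqslant1,\qquad\Big\|V_k-\sum_{p<k}\gamma_pV_p\Big\|_1\leqslant h.
$$

*Proof.* Set $Q_k:=\frac{h^2}{N}\mathrm{Id}+\sum_{p<k}V_pV_p^\top$. By the rank-one determinant formula, and the arithmetic-geometric mean inequality for the eigenvalues of $Q_{K+1}$,

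$$
\prod_{k=1}^K\big(1+V_k^\top Q_k^{-1}V_k\big)=\frac{\det Q_{K+1}}{\det Q_1}\leqslant\Big(1+\frac{KNX^2}{h^2}\Big)^N<2^K.
$$

So $V_k^\top Q_k^{-1}V_k\leqslant1$ for some $k$. With $y:=Q_k^{-1}V_k$ and $\gamma_p:=V_p\cdot y$, we obtain

$$
V_k-\sum_{p<k}\gamma_pV_p=\frac{h^2}{N}y,\qquad\frac{h^2}{N}\|y\|_2^2+\sum_{p<k}\gamma_p^2\leqslant1.
$$

We conclude using $\|y\|_1\leqslant\sqrt N\|y\|_2\leqslant N/h$. $\square$

### 3.2. Proof of Theorem 2.1

Divide the active neurons into the classes $S_\nu:=\{j>d:2^{\nu-1}<\alpha_j\leqslant2^\nu\}$, for $\nu\in\mathbb Z$. Note that $B\geqslant\max\{5,H,X\}$.

**Step 1. Each class is small.** Suppose that $S_\nu$ has $k\geqslant1$ elements, and put $\alpha:=2^\nu$. Proposition 3.1 and (3.3), applied to $c=-1_{S_\nu}$, give

$$
\frac{k\alpha}{4}\leqslant H\Big(X^3k\alpha^2+8\alpha\sqrt{AX^3k}\Big).
$$

Since $k\alpha\leqslant2\sum_j\alpha_j\leqslant4X$, it follows that $k\leqslant16B+32\sqrt{Bk}$. Hence

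$$
k\leqslant1056\,B. \tag{3.5}
$$

**Step 2. There is no long sequence of separated masses.** Let $C_0$ be a large absolute constant, and set

$$
K:=\lceil C_0(B\log B)^2\rceil,\qquad\alpha_*:=\frac1{16HX^3\sqrt K},\qquad h:=\frac{2^{-15}}{AH^2X^3\sqrt K}.
$$

We claim that there are no active neurons $j_1,\dots,j_K$ satisfying

$$
\alpha_{j_1}\leqslant\alpha_*,\qquad\alpha_{j_{p+1}}\leqslant\frac{\alpha_{j_p}}{16H}\quad\text{for }p<K. \tag{3.6}
$$

Suppose that such neurons exist. We first reduce (3.4) to a number of samples that does not depend on $D$. For $l\in[D]$ and each integer $r$ with $1\leqslant r\leqslant h^{-1}\int_0^{T^*}\omega_l$, choose $t_{l,r}$ such that $\int_0^{t_{l,r}}\omega_l=rh$. There are at most $L/h$ pairs $(l,r)$ in total.

For fixed $l$, these times cut $[0,T^*]$ into intervals on which $\omega_l$ has integral at most $h$. On each interval, $|G_{i,l}|$ is bounded by its value at the left endpoint plus its variation. Since $G_i(0)=0$, we obtain, for any $c$,

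$$
\sum_l\int_0^{T^*}\omega_l|G_{i,l}|\,\mathrm dt\leqslant h\sum_{l,r}|G_{i,l}(t_{l,r})|+h\int_0^{T^*}\|\dot G_i\|_1\,\mathrm dt. \tag{3.7}
$$

Let $V_p\in\mathbb R^N$ list all the numbers $\alpha_{j_p}^{-2}G_{i,l}^{j_p}(t_{l,r})$, together with the coordinates of the vectors $\alpha_{j_p}^{-2}\pi G_i^{j_p}(T^*)$, for $i\in[n]$. By Lemma 3.3, $V_p\in[-X,X]^N$. Furthermore,

$$
N\leqslant n\Big(d+\frac Lh\Big)\leqslant2^{15}B\sqrt K,\qquad\frac Xh\leqslant2^{15}B\sqrt K.
$$

If $C_0$ is large enough, we thus have

$$
N\log_2\Big(1+\frac{KNX^2}{h^2}\Big)\leqslant2^{15}B\sqrt K\,\log_2\big(2^{46}B^3K^3\big)<K.
$$

Take $k$ and $(\gamma_p)_{p<k}$ from Lemma 3.4, and put $\alpha:=\alpha_{j_k}$. Define

$$
c_{j_k}:=-1,\qquad c_{j_p}:=\gamma_p\frac{\alpha^2}{\alpha_{j_p}^2}\quad\text{for }p<k,
$$

with all other entries zero. Then $c\in[-1,1]^D$ and $\sum_j|c_j|\alpha_j^2\leqslant2\sqrt K\alpha^2$. The samples of the functions $G_i$ form the vector $-\alpha^2(V_k-\sum_{p<k}\gamma_pV_p)$, whose $\ell^1$ norm is at most $h\alpha^2$. Lemma 3.3 and (3.7) yield

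$$
\eta(c)\leqslant h\alpha^2+2X^2\big(h^2\alpha^2+2hX\sqrt K\alpha^2\big)\leqslant7hX^3\sqrt K\alpha^2.
$$

By the choice of $h$, by (3.3) and by (3.6),

$$
8H\sqrt{A\eta(c)}\leqslant\frac\alpha8,\qquad H\rho(c)\leqslant2HX^3\sqrt K\alpha^2\leqslant\frac\alpha8,
$$

$$
H\sum_{p<k}|c_{j_p}|\alpha_{j_p}\leqslant H\alpha\sum_{r\geqslant1}(16H)^{-r}\leqslant\frac\alpha8.
$$

Proposition 3.1 with $S=\{j_k\}$ now reads $\alpha/2\leqslant3\alpha/8$. This contradiction proves the claim.

**Step 3. Counting the classes.** All masses are at most $2X$. Hence at most $2+\log_2(2X/\alpha_*)=O(\log B)$ classes contain a mass larger than $\alpha_*$.

List the other nonempty classes by decreasing $\nu$, and pick one neuron from every $r$-th class, where $r:=1+\lceil\log_2(16H)\rceil$. The chosen masses satisfy the inequalities in (3.6). By Step 2, the list has at most $rK=O(B^2\log^3B)$ entries. Together with (3.5), this proves the theorem. $\square$

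### 3.3. Proof of Corollary 2.1

Here $C$ denotes constants depending only on $d$, $P$, $R$ and $a$. If $D<d+m+2$, then $\mathscr W(u_T)\leqslant m+1$ and there is nothing to prove. Assume that $D\geqslant d+m+2$.

After relabeling, the linear part of $P$ is invertible on the span of the first $m$ coordinate vectors. Choose $e_i$ in this span as follows. In case (1), require $P(x^{(i)}+e_i)=y^{(i)}$. In case (2), require $P(x^{(i)}+e_i)$ to have entry $\log(3+T)$ in position $y^{(i)}$ and zeros elsewhere. In both cases, the risk of the points $x^{(i)}+e_i$ is at most $m/(3+T)$. The number $Y:=\max\{1,\max_i\|e_i\|_\infty\}$ is at most $C$ in case (1), and at most $C\log(3+T)$ in case (2).

Let $\kappa:=1/(2(m+1)AY)$. We reach these points in three stages.

1. Apply Lemma 3.2 with $v=0$ and $\eta=1/A$ to load $m+1$ further auxiliary neurons with the nonnegative values
$$
\kappa(e_{i,1}+Y),\ \dots,\ \kappa(e_{i,m}+Y),\ \kappa Y.
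$$
This takes length at most $8$.
2. Multiply these values by $1/\kappa$ using the diagonal weights. This takes length $(m+1)\log(1/\kappa)$.
3. For each $l\in[m]$ simultaneously, feed the $l$-th of these neurons minus the last one into visible coordinate $l$, for a unit time. This takes length $2m$.

The total length is $L_0\leqslant C\log(AY)$. The visible states move only in the last stage, along the segments $[x^{(i)},x^{(i)}+e_i]$. By convexity of the loss, the risk is at most $C$ throughout.

If $L_0\leqslant MT$, then Lemma 3.1(2) and $M\geqslant1$ give $L\leqslant\mathscr J_T(u_T)\leqslant m+CL_0$. Otherwise $L\leqslant MT<L_0$. In either case $X\leqslant(AY)^C$. Since $\Lambda\leqslant CX$ for both losses, we get $B\leqslant(AY)^C$, and Theorem 2.1 concludes the proof. $\square$

### 3.4. Proof of Theorem 2.2

Auxiliary symbols are defined afresh in this subsection, and $C$ denotes absolute constants.

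The idea is as follows. When the labels are close to the initial outputs, each auxiliary neuron holds, to leading order, an affine function of the input. The coefficients of this function trace a path from the origin of $\mathbb R^5$, and the incoming weights pay for its length. We choose data that force the paths to visit certain lines through the origin. The next lemma arranges these lines so that $K$ paths do so more cheaply than fewer than $K/2$ paths can. Set

$$
\kappa:=\frac{2^{-9}}K,\qquad h:=\frac{\kappa^2}{16},\qquad r_*:=\frac1{4K}-\frac h2.
$$

**Lemma 3.5.** *There exist $N\leqslant CK^3$ points $\zeta_p\in[\kappa,2]^5$, with radii $r_p\in\{h/2,r_*\}$, having the following properties.*

*(a) The first four coordinates of each $\zeta_p$ are within a factor $2$ of one another, and $\zeta_{p,5}\leqslant\zeta_{p,4}$.*

*(b) The points are partitioned into $K$ ordered chains. In each chain, the first point has $\ell^1$ norm at most $r_*/10$, consecutive points satisfy $\|\zeta_p-\zeta_{p'}\|_1=r_p+r_{p'}$, the last point has radius $r_*$, and the radii sum to at most $7/2$.*

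*(c) For $p\neq p'$ and all $\mu,\mu'\in\mathbb R$,*
$$
\|\mu\zeta_p-\mu'\zeta_{p'}\|_1\geqslant|\mu|r_p+|\mu'|r_{p'}.
$$

*Proof of Theorem 2.2.* Put $\Sigma:=4\sum_pr_p$ and $Z:=14K$, so that $\Sigma\leqslant Z$. Set

$$
\gamma:=\frac{r_*}{70},\qquad q:=\Big\lceil\frac{6Z^2}{\gamma\kappa h}\Big\rceil\leqslant CK^6,\qquad\tau:=\frac{\gamma h}{2^{10}(Nq)^3}.
$$

**Step 1. The dataset.** For $z\in\mathbb R^5$ and $\xi\in\mathbb R^4$, let

$$
\psi_z(\xi):=z_1\xi_1+z_2\xi_2+z_3\xi_3-z_4\xi_4+z_5,\qquad F:=\sum_p2r_p\,\sigma\circ\psi_{\zeta_p}.
$$

Choose numbers $s_{p,l}\in[1/2,1]$, for $p\in[N]$ and $l\in[q]$, at mutual distances at least $1/(2Nq)$. Let $\xi_{p,l}$ be the zero of $\psi_{\zeta_p}$ whose first three coordinates are $s_{p,l},s_{p,l}^2,s_{p,l}^3$. By (a), its fourth coordinate lies in $[1/4,7]$. Set $\xi_{p,l}^\pm:=\xi_{p,l}\pm(0,0,0,\tau)$.

Enumerate the $n=3Nq\leqslant CK^9$ points $\xi_{p,l},\xi_{p,l}^\pm$ as $\xi^{(i)}$, and define

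$$
x^{(i)}:=(\xi^{(i)},1)\in[1/8,8]^5,\qquad y^{(i)}:=1+\varepsilon^2F(\xi^{(i)}),\qquad T_0:=\varepsilon^{-5}.
$$

The inputs are $\tau$-separated in $\ell^\infty$, so (2.1) gives $\delta\geqslant K^{-C}$. We take $\varepsilon>0$ sufficiently small; in particular, the labels lie in $[0,2]$. The required smallness and the $O(\cdot)$ terms below may depend on $K$ and $a$. They do not depend on $D$, $T$, $M$ or the minimizer.

**Step 2. A competitor with $K$ neurons.** Assign one auxiliary neuron to each chain. Using its bias and the weights from the first four coordinates, make it hold the values $\varepsilon\psi_{\zeta_p}(\xi^{(i)})$ successively along the chain. At each $\zeta_p$, feed it into the fifth coordinate with weight $2\varepsilon r_p$ for a unit time.

The risk is $O(\varepsilon^4)$ throughout, and vanishes at the end. By (b), the length is at most $\varepsilon(\Sigma-0.9Kr_*)$. By (2.2) and Lemma 3.1(2), any minimizer $u_T=(w,b)$ satisfies

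$$
L+T\mathscr E(\mathbf x(T^*))\leqslant\varepsilon(\Sigma-0.9Kr_*)+O(\varepsilon^5).
$$

For $T\geqslant T_0$ and small $\varepsilon$, this implies

$$
L\leqslant\varepsilon(\Sigma-0.8Kr_*),\qquad\mathbf x_{i,5}(T^*)=y^{(i)}+O(\varepsilon^3). \tag{3.8}
$$

**Step 3. Expansion of the minimizer.** For each active $j>5$, set

$$
z_j(t):=\frac1\varepsilon\int_0^t\big(w_{j1},w_{j2},w_{j3},-w_{j4},w_{j5}+b_j\big)\,\mathrm ds,\qquad v_j:=\frac{w_{5j}}\varepsilon.
$$

By (3.8),

$$
\sum_j\int_0^{T^*}\big(\|\dot z_j\|_1+|v_j|\big)\,\mathrm dt\leqslant\Sigma-0.8Kr_*\leqslant Z. \tag{3.9}
$$

Lemma 3.1(1) gives $\|\mathbf x_i(t)-\mathbf x_i(0)\|_1=O(\varepsilon)$. Since $\sigma(\mathbf x_i(0))=\mathbf x_i(0)$, it follows that, in the $\ell^1$ norm,

$$
\mathbf x_i(t)=\mathbf x_i(0)+\int_0^t\big(w\,\mathbf x_i(0)+b\big)\,\mathrm ds+O(\varepsilon^2).
$$

So the visible coordinates remain positive, and are affine functions of $\xi^{(i)}$ up to $O(\varepsilon^2)$. The auxiliary ones satisfy $\mathbf x_{i,j}(t)=\varepsilon\psi_{z_j(t)}(\xi^{(i)})+O(\varepsilon^2)$.

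Insert these expressions into the equation for $\mathbf x_{i,5}$, and use (3.8). We find an affine function $f$ such that, at all the points $\xi^{(i)}$,

$$
F=f+\sum_j\int_0^{T^*}v_j(t)\,\sigma\circ\psi_{z_j(t)}\,\mathrm dt+O(\varepsilon). \tag{3.10}
$$

**Step 4. The paths must approach each line $\mathbb R\zeta_p$.** The functional

$$
\Delta_pg:=\frac1{(1-a)q\tau\zeta_{p,4}}\sum_{l=1}^q\Big(g(\xi_{p,l}^+)-2g(\xi_{p,l})+g(\xi_{p,l}^-)\Big)
$$

vanishes on affine functions. Set $\mu_p(z):=z_4/\zeta_{p,4}$. By $(*)$,

$$
\Delta_p(\sigma\circ\psi_z)=\frac1{q\tau\zeta_{p,4}}\sum_{l=1}^q\big(\tau|z_4|-|\psi_z(\xi_{p,l})|\big)_+\in\big[0,|\mu_p(z)|\big]. \tag{3.11}
$$

This equals $1$ for $z=\zeta_p$, so $\Delta_pF\geqslant2r_p$.

Consider the closed cones

$$
\mathcal C_p:=\big\{z:\|z-\mu_p(z)\zeta_p\|_1\leqslant\gamma r_p|\mu_p(z)|\big\}.
$$

The fourth coordinate of $z-\mu_p(z)\zeta_p$ vanishes. Its other four coordinates are the coefficients of a polynomial of degree at most three, whose value at $s_{p,l}$ is $\psi_z(\xi_{p,l})$. If four terms of the sum in (3.11) are nonzero, Lagrange interpolation at the corresponding nodes gives

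$$
\|z-\mu_p(z)\zeta_p\|_1\leqslant32(2Nq)^3\tau|z_4|\leqslant\gamma r_p|\mu_p(z)|.
$$

Consequently, if $z\notin\mathcal C_p$ and $\|z\|_1\leqslant Z$, then

$$
\Delta_p(\sigma\circ\psi_z)\leqslant\frac{3|\mu_p(z)|}q\leqslant\frac{3Z}{\kappa q}\leqslant\frac{\gamma r_p}Z. \tag{3.12}
$$

Define

$$
o_p:=\sum_j\int_{\{t:\ z_j(t)\in\mathcal C_p\setminus\{0\}\}}|v_j|\,\mathrm dt,\qquad\rho_p:=\max\big\{|\mu_p(z_j(t))|:z_j(t)\in\mathcal C_p\big\},
$$

where the maximum is over $j$ and $t$, and is $0$ if no neuron is active. Applying $\Delta_p$ to (3.10), and using (3.9), (3.11) and (3.12), we get $2r_p\leqslant o_p\rho_p+\gamma r_p+O(\varepsilon)$. For small $\varepsilon$, therefore,

$$
o_p\rho_p\geqslant2(1-\gamma)r_p\qquad\text{for all }p. \tag{3.13}
$$

**Step 5. Few paths are too expensive.** By (c), if $z\in\mathcal C_p$ and $z'\in\mathcal C_{p'}$ with $p\neq p'$, then

$$
\|z-z'\|_1\geqslant(1-\gamma)\big(r_p|\mu_p(z)|+r_{p'}|\mu_{p'}(z')|\big). \tag{3.14}
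$$

This includes the case $z'=0$. It also shows that the cones meet only at the origin, so $\sum_po_p\leqslant\sum_j\int|v_j|$.

For each $p$, mark one pair $(j,t)$ at which $\rho_p$ is attained. Set $\chi_p:=1$ if this is the last mark on the path $z_j$, and $\chi_p:=2$ otherwise. At most $\mathscr W(u_T)$ indices have $\chi_p=1$. On each path, apply (3.14) from the origin to the first mark, and between consecutive marks. Summing gives

$$
\sum_j\int_0^{T^*}\|\dot z_j\|_1\,\mathrm dt\geqslant(1-\gamma)\sum_p\chi_pr_p\rho_p.
$$

We now use (3.9), the arithmetic-geometric mean inequality together with (3.13), and $4-2\sqrt2<1.2$:

$$
\begin{aligned}
\Sigma-0.8Kr_*&\geqslant\sum_p\big((1-\gamma)\chi_pr_p\rho_p+o_p\big)\\
&\geqslant(1-\gamma)\sum_p2\sqrt{2\chi_p}\,r_p\\
&\geqslant\Sigma-\gamma\Sigma-1.2\,r_*\mathscr W(u_T).
\end{aligned}
$$

Since $\gamma\Sigma\leqslant0.2Kr_*$, we conclude that $\mathscr W(u_T)\geqslant K/2$. $\square$

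It remains to construct the points.

*Proof of Lemma 3.5.* **Step 1. Construction.** For $k\in[K]$, we define a path in $\mathbb R^5$ made of segments parallel to the axes. Its fifth coordinate is constant and equal to $\kappa_k:=\kappa(1+\frac k{2K})$. Its first four coordinates start at $2\kappa(1,1,1,1)$. They are doubled one at a time, in the cyclic order $1,2,3,4$, until they reach $(1,1,1,1)$. The path then ends with the two segments

$$
(1,1,1,1)\longrightarrow\big(1+\tfrac kK,1,1,1\big)\longrightarrow\big(1+\tfrac kK,1,1,2\big).
$$

We call the second of these the *last segment*, and its endpoint the *tip*. All coordinates are non-decreasing, so arclength along the path equals $\ell^1$ distance. The total length is at most $6$. Each segment has length at least $2\kappa$, and this length is a multiple of $h$.

The $k$-th chain consists of the points at arclength $0,h,2h,\dots$, stopping at distance $1/(4K)$ before the tip, followed by the tip. Tips have radius $r_*$, and all other points have radius $h/2$. Properties (a) and (b), and the bound on $N$, follow directly.

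All points have positive coordinates, and $\|\zeta_p\|_1\geqslant r_p$. This gives (c) when $\mu\mu'\leqslant0$. We may thus assume $\mu,\mu'>0$. Write $\zeta=\zeta_p$ and $\zeta'=\zeta_{p'}$, and let $k$ and $k'$ be their chains.

**Step 2. Neither point is a tip.** It suffices to prove that $\|\zeta-s\zeta'\|_1\geqslant h$ for all $s\in\mathbb R$. Indeed, by symmetry, this gives $\|\mu\zeta-\mu'\zeta'\|_1\geqslant h\max\{\mu,\mu'\}$.

Suppose that $\|\zeta-s\zeta'\|_1<h$. Then every ratio $\zeta_l/\zeta_l'$ is within $h/\kappa$ of $s$. Among the first four coordinates of a point, at most one fails to be a power of two, except on a last segment, where only coordinates $1$ and $4$ can fail. So one of the first four ratios is a power of two.

It follows that $\kappa_k/\kappa_{k'}$ is within $2h/\kappa=\kappa/8$ of a power of two. This ratio lies in $[2/3,3/2]$, and differs from $1$ by at least $1/(3K)$ if $k\neq k'$. Hence $k=k'$ and $|1-s|<h/\kappa$. Since $\|\zeta'\|_1\leqslant7$, we obtain $\|\zeta-\zeta'\|_1<8h/\kappa<\kappa$.

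The two points therefore lie on the same segment or on adjacent segments. They agree in two coordinates $l',l''\leqslant4$, and differ by at least $h$ in a third coordinate $l\leqslant4$. By (a),

$$
\|\zeta-s\zeta'\|_1\geqslant|\zeta_l-\zeta_l'|+|1-s|\big(\zeta_{l'}'+\zeta_{l''}'-\zeta_l'\big)\geqslant h,
$$

which is a contradiction.

**Step 3. The point $\zeta$ is a tip.** It suffices to find $\nu\in[-1,1]^5$ with $\nu\cdot\zeta\geqslant r_*$ and $\nu\cdot\zeta'\leqslant-r_{p'}$.

- If $\zeta'$ is not on a last segment, then $\zeta_4'\leqslant\zeta_3'$. Take $\nu=(0,0,-1,\frac23,0)$. Then $\nu\cdot\zeta=\frac13$ and $\nu\cdot\zeta'\leqslant-\frac\kappa3$.
- If $\zeta'$ is on the last segment of a chain $k'\neq k$, take $\nu=\frac12\operatorname{sign}(k-k')\,\big(1,-1-\frac{k+k'}{2K},0,0,0\big)$. Then $\nu\cdot\zeta=-\nu\cdot\zeta'\geqslant\frac1{4K}$.
- If $\zeta'$ is on the last segment of chain $k$, take $\nu=(0,\frac{r_*}2-1,\frac{r_*}2-1,1,0)$. Then $\nu\cdot\zeta=r_*$ and $\nu\cdot\zeta'\leqslant r_*-\frac1{4K}=-\frac h2$.

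This proves (c). $\square$

## 4. Concluding remarks

### 4.1. Epilogue

For ReLU and leaky ReLU neural ODEs with the least squares loss, the functional (1.2) selects both dimensions of the architecture. Its minimizers stop after a bounded time, by [7], and they use a bounded number of neurons, however large the horizon and the ambient width. In the worst case, this number is polynomial in $n/\delta$.

### 4.2. Outlook

1. The exponents in Corollary 2.1 and Theorem 2.2 are far apart. We also do not know whether the least squares bound can be made independent of $\delta$.
2. For the cross-entropy, our bound grows like a power of $\log T$. It remains open whether the selected width stays bounded as $T\to\infty$.
3. For $\sigma=\tanh$, we only have the horizon-dependent bound of Remark 1. The square root in Lemma 3.2 comes from the kink of $\sigma$ at the origin. A smooth neuron of small mass is almost linear, so a different repair mechanism would be needed.

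## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[2] A. Álvarez-López, A. Hadj Slimane, E. Zuazua. Interplay between depth and width for interpolation in neural ODEs. *Neural Networks* 180 (2024), 106640.

[3] A. Álvarez-López, L. Liverani, E. Zuazua. Constructive interpolation and generalization rates for neural ODEs: a control perspective. arXiv:2606.00469.

[4] E. Boix-Adserà. On the inductive bias of infinite-depth ResNets and the bottleneck rank. arXiv:2501.19149.

[5] X. Chen, F. Xu, Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.* 32 (2010).

[6] E. Dupont, A. Doucet, Y. W. Teh. Augmented neural ODEs. *NeurIPS*, 2019.

[7] C. Esteve-Yagüe, B. Geshkovski. Sparsity in long-time control of neural ODEs. *Systems & Control Letters* 172 (2023), 105452. arXiv:2102.13566.

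[8] B. Hanin. Universal function approximation by deep neural nets with bounded width and ReLU activations. *Mathematics* 7 (2019).

[9] A. Jacot, E. Golikov, C. Hongler, F. Gabriel. Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. *NeurIPS*, 2022. arXiv:2205.15809.

[10] D. P. Jha, R. K. George. Turnpike and sparse optimal control for semiautonomous neural ODEs. arXiv:2606.29343.

[11] R. Parhi, R. D. Nowak. What kinds of functions do deep neural networks learn? Insights from variational spline theory. arXiv:2105.03361.

[12] K. Pieper, A. Petrosyan. Nonconvex penalization for sparse neural networks. arXiv:2004.11515.

[13] J. Püttschneider, S. Heilig, A. Fischer, T. Faulwasser. Towards an optimal control foundation of early exits – Turnpikes and ResNets. arXiv:2611.05120.

[14] P. Savarese, I. Evron, D. Soudry, N. Srebro. How do infinite width bounded norm networks look in function space? *COLT*, 2019. arXiv:1902.05040.

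[15] R. Tibshirani. Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B* 58 (1996), 267–288.
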